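# Capped Kullback-Leibler Ambiguity Sets for Sums of Independent Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust optimization when the loss is a sum of terms that are independent under the nominal distribution and may have heavy tails. A Kullback-Leibler (KL) ambiguity set can then give an infinite worst-case expectation. We cap the likelihood ratios of the marginals and show that, for integrable terms, the worst-case expectation is finite and is given by a separable convex minimization.

Our main result is a converse to the subadditivity of entropy. Take any product distribution and any marginals with likelihood ratios $L_1,\dots,L_k$ and total KL divergence at most $\eta$. Then some joint distribution with these marginals has likelihood ratio at most $10^5(\eta+6)^7e^{\eta}\max\{1,L_1,\dots,L_k\}$.

It follows that, for all such losses, the capped model conservatively approximates a chance constraint of level $\beta$. It is never more conservative than the Bernstein approximation, or than the conditional value-at-risk approximation at a level of order $\beta^2/\log^7(e/\beta)$. The exponent 2 is best possible for this model. We also give consequences for Rényi ambiguity sets of order at least two, for tail probabilities, and for binary decisions.

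## 1 Introduction

Many planning problems call for a cheap decision that keeps a random loss nonpositive with high probability. With a decision $x\in X$ and a random vector $\xi$ of distribution $P_0$, this is the chance constrained program (CCP)

$$\underset{x\in X}{\text{minimize}}\ h(x)\quad\text{subject to}\quad P_0\{H(x,\xi)>0\}\le\beta. \tag{1}$$

A modeler who doubts $P_0$ may instead choose an ambiguity set $\mathbb P$ and solve the ambiguous expectation constrained program (ECP)

$$\underset{x\in X}{\text{minimize}}\ h(x)\quad\text{subject to}\quad \sup_{P\in\mathbb P}\mathrm E_P[H(x,\xi)]\le0. \tag{2}$$

Hu and Hong (2012) linked the two models. If $\mathbb P$ is the KL ball of radius $\log(1/\beta)$ around $P_0$, then (2) is the Bernstein approximation of (1), due to Nemirovski and Shapiro (2006); see also Ahmadi-Javid (2012). The link is most useful when $H$ is a sum of independent terms, because the constraint then involves only expectations of single terms.

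Hu and Hong also showed that the worst-case expectation is infinite whenever the loss has a heavy right tail. They asked for additional constraints that would make the KL ball meaningful for heavy tails while keeping it tractable, and they suggested bounds on the likelihood ratio.

Finiteness alone is not hard to restore. One may use a faster growing divergence (Kruse et al. 2019) or bound the joint likelihood ratio, as Li (2026) does in analyzing sample complexity. The joint bound $1/\beta$ gives the conditional value-at-risk (CVaR), the tightest approximation in the scheme of Nemirovski and Shapiro. These choices do not separate across the terms of a sum. Even for independent fair coins, deciding exactly which marginals a bounded density can have is #P-hard (Gopalan et al. 2015).

In this paper we keep the KL ball and bound only the likelihood ratios of the marginals. Separability is preserved, and the question is how much is lost. Subadditivity of entropy says that a joint likelihood ratio bounded by $e^\eta$ has marginals of total KL divergence at most $\eta$. We prove a converse: marginals of total divergence $\eta$ can always be coupled so that

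$$\frac{dP}{dP_0}\le 10^5(\eta+6)^7\,e^{\eta}\,\max\{1,L_1,\dots,L_k\}.$$

The independent coupling has likelihood ratio $L_1\cdots L_k$. A suitable dependence thus replaces the product by the largest factor, at a price that depends on neither $k$ nor the tails. In particular, the capped model lies between CVaR at level $\beta$ and CVaR at level $\beta^{2+o(1)}$, uniformly over all sums of independent integrable terms.

The closest earlier result we know is that of Hahn and Klass (1997). For independent and identically distributed (i.i.d.) summands, they showed that an exponential bound with one truncation determines tail probabilities up to a square. Truncated exponential bounds go back at least to Fuk and Nagaev (1971). In an optimization problem, however, the terms depend on $x$ and are rarely identically distributed. For such sums, the two-sided estimates of Latała (1997), Hitczenko and Montgomery-Smith (2001) and Klass and Nowicki (2010) rescale the size of the sum, which may turn a positive probability into zero. Our bounds leave the threshold unchanged and yield constraints that preserve convexity in $x$. Exact duality criteria for densities with given marginals appear in Strassen (1965) and Gutmann et al. (1991). We use their separation argument, and our contribution is to verify the resulting criterion from a single entropy bound.

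The results have limitations. We require a product nominal distribution and an additive loss. The benchmark for the convex approximation is CVaR, not the generally nonconvex problem (1). Our constants are large, so the guarantees are informative about small $\beta$ and are not intended as numerical estimates.

Section 2 introduces the model and proves the coupling theorem. Section 3 treats chance constraints, Section 4 other distance measures, and Section 5 binary decisions. Section 6 concludes, and one longer proof is deferred to the Appendix.

## 2 Capped Ambiguity Sets

Let $\xi=(\xi_1,\dots,\xi_k)$ and $P_0=P_{01}\times\cdots\times P_{0k}$, where each $\xi_i$ takes values in an arbitrary measurable space. An expectation without a subscript is taken under $P_0$.

A *likelihood ratio* is a function $L\ge0$ with $\mathrm E[L]=1$, and its marginals are $L_i=\mathrm E[L\mid\xi_i]$. If $L=dP/dP_0$, the KL divergence is $D(P\|P_0)=\mathrm E[L\log L]$. Subadditivity of entropy is the inequality

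$$\sum_{i=1}^k\mathrm E[L_i\log L_i]\le D(P\|P_0), \tag{3}$$

which is an equality when $P$ is a product distribution. For $\eta>0$ and $M>1$, we define the *capped KL ambiguity set*

$$\mathbb P(\eta,M)=\{P:\ D(P\|P_0)\le\eta,\ \ L_i\le M\text{ for }i=1,\dots,k\}.$$

We write $W(x;\eta,M)$ for the supremum of $\mathrm E_P[H(x,\xi)]$ over this set.

**Assumption 1.** *$H(x,\xi)=\sum_{i=1}^kH_i(x,\xi_i)$, and $\mathrm E|H_i(x,\xi_i)|<\infty$ for every $i$ and every $x\in X$.*

This covers the affinely perturbed case $H_i=h_i(x)\xi_i$ with lognormal factors, or with Pareto or Student factors of finite mean.

### 2.1 The Worst-Case Expectation

Define

$$\psi(s)=\max_{0\le\ell\le M}\{\ell s-\ell\log\ell+\ell-1\}=\begin{cases}e^s-1,&s\le\log M,\\ M(1+s-\log M)-1,&s>\log M.\end{cases}$$

The maximum is attained at $\ell=\min\{M,e^s\}$.

**Theorem 1.** *Under Assumption 1, $W(x;\eta,M)$ is finite and*

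$$W(x;\eta,M)=\inf_{\alpha>0,\ t\in\mathbb R^k}\ \alpha\eta+\sum_{i=1}^k\left\{t_i+\alpha\,\mathrm E\,\psi\!\left(\frac{H_i(x,\xi_i)-t_i}{\alpha}\right)\right\}. \tag{4}$$

*If each $H_i$ is convex in $x$, the function minimized in (4) is jointly convex in $(x,\alpha,t)$.*

*Proof.* By (3) and its equality case, $W$ is the supremum of $\sum_i\mathrm E[L_iH_i]$ over marginal likelihood ratios $L_i\le M$ with $\sum_i\mathrm E[L_i\log L_i]\le\eta$. This supremum is finite, and $L_i\equiv1$ is a Slater point for the divergence constraint. Lagrangian duality gives

$$W=\min_{\alpha\ge0}\ \alpha\eta+\sum_i\sup_{L_i\le M}\mathrm E[L_iH_i-\alpha L_i\log L_i]. \tag{5}$$

Since $0\le\mathrm E[L_i\log L_i]\le\log M$, the function minimized is continuous at $\alpha=0$. We may therefore take the infimum over $\alpha>0$.

By the definition of $\psi$, the $i$th supremum in (5) is at most the $i$th bracket in (4), for every $t_i$. Equality holds when $\min\{M,e^{(H_i-t_i)/\alpha}\}$ has mean one, and such a $t_i$ exists because $M>1$. Joint convexity holds because $\psi$ is convex and increasing and perspectives preserve convexity. ∎

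The cap thus changes the Bernstein formula in one way only: beyond $\log M$, the exponential is continued along its tangent.

### 2.2 A Converse to the Subadditivity of Entropy

To see how conservative the model is, we ask which joint distributions can produce the marginals it allows. Put

$$\Gamma(\eta)=10^5(\eta+6)^7e^\eta .$$

**Theorem 2.** *Let $L_i(\xi_i)$, $i=1,\dots,k$, be likelihood ratios with $\sum_i\mathrm E[L_i\log L_i]\le\eta<\infty$. Then there is a likelihood ratio $f$ with marginals $L_1,\dots,L_k$ such that*

$$f\le\Gamma(\eta)\max\{1,L_1,\dots,L_k\}\qquad P_0\text{-almost surely.} \tag{6}$$

The idea resembles rounding a fractional knapsack solution, where the budget is exceeded by at most one item. Here the items are the logarithms of the marginal likelihood ratios.

We need some notation. Let $\ell_i(\xi_i)$ be strictly positive likelihood ratios with $\kappa=\sum_i\mathrm E[\ell_i\log\ell_i]<\infty$, and let $R$ be the product distribution with likelihood ratio $\ell_1\cdots\ell_k$. Set

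$$Y_i=\log\ell_i,\qquad Y=\sum_iY_i,\qquad Y^{(i)}=Y-Y_i,\qquad Y^*=\max\{0,Y_1,\dots,Y_k\}.$$

Under $R$ the $Y_i$ are independent and integrable, with $\mathrm E_R[e^{-Y_i}]=1$ and $\mathrm E_R[Y]=\kappa$. Fix $u\ge\max\{6,\kappa+1\}$, let $b=\log(5u^2)$, and define the events

$$G=\{Y-Y^*\le\kappa+b\},\qquad F=G\cap\{Y\ge\kappa-4\}.$$

On $F$, the sum nearly reaches its mean and exceeds it by little more than its largest term. The following lemma, proved in the Appendix, says that this event cannot be negligible.

**Lemma 1.** $\mathrm E_R[(Y-\kappa+5)\mathbb 1_F]\ge 1/(20u)$.

From it we construct a controlled substitute for $R$.

**Lemma 2.** *There is a likelihood ratio $f$, with marginals $f_i$, such that*

*(a) $f\le201u^5e^\kappa\max\{1,\ell_1,\dots,\ell_k\}$;*

*(b) $\mathrm E[fY]\ge\kappa-5$;*

*(c) $f_i\ge\ell_i/(3u^2)$ for every $i$.*

*Proof.* By Lemma 1, we can choose $\rho\in(0,1]$ with $\rho\,\mathrm E_R[(Y-\kappa+5)\mathbb 1_F]=1/(20u)$. Let

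$$w=\rho\mathbb 1_F+\frac{\mathbb 1_G}{20u^2},\qquad f=\frac{e^Yw}{\mathrm E_R[w]}.$$

Since $\max\{-y,0\}\le e^{-y-1}$, the negative parts of $Y$ and $Y^{(i)}$ have $R$-expectation at most $1/e$. Hence

$$\mathrm E_R[w(Y-\kappa+5)]\ge\frac1{20u}-\frac{\kappa+1/e}{20u^2}\ge0,$$

which proves (b).

Markov's inequality, applied to the positive part of $Y^{(i)}$, gives

$$R\{Y^{(i)}\le\kappa+1\}\ge1-\frac{\kappa+1/e}{\kappa+1}\ge\frac1{2u}.$$

This event is independent of $\xi_i$. It is contained in $G$ because $Y-Y^*\le Y^{(i)}$. Therefore

$$\mathrm E_R[w\mid\xi_i]\ge\frac1{40u^3}. \tag{7}$$

On $F$ we have $Y-\kappa+5\ge1$. Thus $\rho R(F)\le1/(20u)$, and $\mathrm E_R[w]\le7/(120u)$ because $u\ge6$. It follows that

$$f_i=\ell_i\,\frac{\mathrm E_R[w\mid\xi_i]}{\mathrm E_R[w]}\ge\frac{3\ell_i}{7u^2},$$

which proves (c).

Finally, $w\le1.002$, and $\mathrm E_R[w]\ge1/(40u^3)$ by (7). Also $w$ vanishes outside $G$, and on $G$ we have $e^Y\le5u^2e^\kappa e^{Y^*}$. These bounds give (a). ∎

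Lemma 2 does not reproduce the marginals $\ell_i$. We obtain exact marginals by applying it to an auxiliary distribution with a slightly larger divergence and larger caps.

*Proof of Theorem 2.* Let $\mathcal C$ be the set of likelihood ratios satisfying (6). The right side of (6) is integrable, so $\mathcal C$ is a nonempty, convex, weakly compact subset of $L^1(P_0)$. Its image under $f\mapsto(f_1,\dots,f_k)$ is then convex and weakly compact. By the separation theorem, it suffices to show that

$$\sup_{f\in\mathcal C}\sum_i\mathrm E[f_iZ_i]\ \ge\ \sum_i\mathrm E[L_iZ_i] \tag{8}$$

for all bounded measurable functions $Z_i(\xi_i)$.

Let $u=\eta+6$, $K=3u^2$ and $M_i=K\max\{1,L_i\}$. For $\theta\ge0$, define

$$\ell_i=\min\{M_i,\ e^{\theta Z_i-c_i}\},$$

where $c_i=c_i(\theta)$ is chosen so that $\mathrm E[\ell_i]=1$. This constant exists and is unique because $M_i\ge K>1$. Monotonicity gives $|c_i(\theta)-c_i(\theta')|\le|\theta-\theta'|\,\|Z_i\|_\infty$. Hence $\kappa(\theta)=\sum_i\mathrm E[\ell_i\log\ell_i]$ is continuous, and $\kappa(0)=0$.

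Take any $\theta>0$ with $\kappa(\theta)\le\eta+5$, and let $f$ be given by Lemma 2. We have $\ell_i\le M_i$ and $201\cdot3\cdot e^5<10^5$, so part (a) shows that $f\in\mathcal C$.

Write $\theta Z_i-c_i=Y_i+V_i$. Then $V_i\ge0$, and $V_i>0$ only where $\ell_i=M_i$. At such points part (c) gives $f_i\ge M_i/K\ge L_i$. Consequently,

$$\mathrm E[f_iV_i]\ge\mathrm E[L_iV_i].$$

Nonnegativity of the KL divergence gives $\mathrm E[L_iY_i]\le\mathrm E[L_i\log L_i]$, so $\sum_i\mathrm E[L_iY_i]\le\eta$. Part (b) gives $\sum_i\mathrm E[f_iY_i]\ge\kappa(\theta)-5$. The constants $c_i$ cancel, and we obtain

$$\sum_i\mathrm E[(f_i-L_i)Z_i]\ \ge\ \frac{\kappa(\theta)-5-\eta}{\theta}.$$

If $\kappa(\theta)=\eta+5$ for some $\theta$, this proves (8). Otherwise $0\le\kappa(\theta)<\eta+5$ for all $\theta$ by continuity, and (8) follows by letting $\theta\to\infty$. ∎

### 2.3 Sharpness

The factors $e^\eta$ and $U=\max\{1,L_1,\dots,L_k\}$ in (6) must indeed be multiplied.

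**Proposition 1.** *Let $\eta\ge1$ and $m\ge1$. There are Bernoulli marginals with total divergence at most $\eta$ and $U\le e^m/m$, and an outcome with $U=e^m/m$, at which every likelihood ratio with these marginals equals $e^{\eta-1}U$.*

*Proof.* Take an integer $n\ge\eta$. Under $P_0$, let $\xi_1,\dots,\xi_n$ have success probability $e^{-(\eta-1)/n}$, and let $\xi_{n+1}$ have success probability $e^{-m}$. Prescribe the success probabilities $1,\dots,1,1/m$.

The first $n$ marginals have total divergence $\eta-1$ and likelihood ratios at most $e\le e^m/m$. The last has divergence at most $m^{-1}\log(e^m/m)\le1$. The outcome $(1,\dots,1)$ has probability $1/m$ under every coupling and probability $e^{1-\eta-m}$ under $P_0$. ∎

## 3 Chance Constrained Programs

### 3.1 Conservatism of the Capped Model

For an integrable $Z$, recall that

$$\mathrm{CVaR}_{1-\beta}(Z)=\min_t\left\{t+\frac{\mathrm E[Z-t]^+}{\beta}\right\}=\max\left\{\mathrm E[fZ]:\ 0\le f\le\frac1\beta,\ \mathrm E[f]=1\right\}.$$

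The constraint $\mathrm{CVaR}_{1-\beta}(Z)\le0$ implies $P_0\{Z>0\}\le\beta$; see Shapiro et al. (2009). We set $W_\beta(x)=W(x;\log(1/\beta),1/\beta)$.

**Theorem 3.** *Let Assumption 1 hold and $\beta\in(0,1)$. Put $\eta=\log(1/\beta)$ and $\beta'=\beta^2/\big(10^5(\eta+6)^7\big)$.*

*(a) For every $x\in X$,*

$$\mathrm{CVaR}_{1-\beta}(H(x,\xi))\ \le\ W_\beta(x)\ \le\ \mathrm{CVaR}_{1-\beta'}(H(x,\xi)).$$

*(b) $W_\beta(x)$ is at most the Bernstein bound $\inf_{\alpha>0}\{\alpha\log\mathrm E[e^{H(x,\xi)/\alpha}]+\alpha\eta\}$.*

*(c) If $\beta\le1/e$, there is a bounded instance in which $W_\beta>\mathrm{CVaR}_{1-\gamma}(H)$ for every $\gamma\in(e\eta\beta^2,1)$.*

*Proof.* A likelihood ratio bounded by $1/\beta$ has divergence at most $\eta$ and marginals bounded by $1/\beta$. This gives the first inequality in (a).

For the second, take $P\in\mathbb P(\eta,1/\beta)$. By (3) and Theorem 2, some likelihood ratio $f\le\Gamma(\eta)/\beta=1/\beta'$ has the same marginals as $P$. Since $H$ is additive, $\mathrm E_P[H]=\mathrm E[fH]\le\mathrm{CVaR}_{1-\beta'}(H)$.

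Part (b) follows from the inequality $\mathrm E_P[H]\le\alpha\log\mathrm E[e^{H/\alpha}]+\alpha D(P\|P_0)$.

For (c), use Proposition 1 with $m=\eta$ and $H=\sum_i\xi_i$. The independent coupling belongs to $\mathbb P(\eta,1/\beta)$, so $W_\beta\ge n+1/\eta$. Taking $t=n$ gives $\mathrm{CVaR}_{1-\gamma}(H)\le n+e\beta^2/\gamma$. ∎

By Theorem 3, every decision feasible for the ambiguous ECP with the capped set is feasible for the CCP (1). Its optimal cost is no larger than that of the CVaR approximation at level $\beta'$.

The uncapped KL ball has no such guarantee at any positive level, even for bounded losses. Let $H$ be a single Bernoulli variable with small success probability $p$. The ball of radius $\eta$ allows the success probability $\eta/\log(1/p)$, whereas $\mathrm{CVaR}_{1-\gamma}(H)\le p/\gamma$. For fixed $\eta$ and $\gamma$, the first quantity is larger when $p$ is small enough.

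Theorem 3 also applies to chance constraints that must hold over a KL ball, since Hu and Hong (2012) reduce these to (1) with an adjusted level.

### 3.2 Tail Probabilities without Moment Assumptions

Lemma 1 also bounds the violation probability itself from both sides. Let $Z_1,\dots,Z_k$ be arbitrary independent real random variables under $P_0$, with sum $S$. Fix $\eta\ge5$ and $M=2e^\eta$. For $\theta\ge0$, let $\ell_i=\min\{M,e^{\theta Z_i-c_i}\}$ with $\mathrm E[\ell_i]=1$, and let $\kappa(\theta)=\sum_i\mathrm E[\ell_i\log\ell_i]$.

**Proposition 2.** *Suppose that $\kappa(\theta)=\eta$, and let $t=(\sum_ic_i+\eta-4)/\theta$. Then*

$$\frac{e^{-2\eta}}{600(\eta+1)^4}\ \le\ P_0\{S\ge t\}\ \le\ 56e^{-\eta}.$$

*Such a $\theta$ exists whenever at least one $Z_i$ has a continuous distribution.*

*Proof.* If $S\ge t$, then $Y\ge\eta-4$ or some $\ell_i$ equals $M$. The first event has probability at most $e^{4-\eta}$, because $\mathrm E[e^Y]=1$. The second has probability at most $\eta/(M\log M-M+1)\le e^{-\eta}$, because the nonnegative variables $\ell_i\log\ell_i-\ell_i+1$ have total mean $\eta$. This proves the upper bound.

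For the lower bound, apply Lemma 1 with $u=\eta+1$, and note that $F\subset\{S\ge t\}$. On $F$ we have $Y\le\eta+b+\log M$, and so $Y-\eta+5\le3u$. Thus $R(F)\ge1/(60u^2)$, and

$$P_0(F)=\mathrm E_R[e^{-Y}\mathbb 1_F]\ge\frac{R(F)}{5u^2Me^{\eta}}\ge\frac{e^{-2\eta}}{600u^4}.$$

Finally, $\kappa(0)=0$, and $\kappa$ is continuous by bounded convergence and the uniqueness of the $c_i$. For each $\delta>0$, the event $\{\delta<\ell_i<M\}$ confines $Z_i$ to an interval of length $\log(M/\delta)/\theta$. If $Z_i$ has a continuous distribution, the probability of this event vanishes as $\theta\to\infty$. Since $\mathrm E[\ell_i]=1$, it follows that $\mathrm E[\ell_i\log\ell_i]\to\log M>\eta$. ∎

Proposition 2 is a counterpart of the bound of Hahn and Klass (1997) for summands with different distributions, at the cost of a factor polynomial in $\eta$.

## 4 Other Distance Measures

Hu and Hong (2012) observed that a $\chi^2$ ball is contained in a KL ball, so the latter is a conservative substitute for the former. Because (6) holds pointwise, we can show that one additional marginal constraint makes this substitution accurate for additive losses.

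For $a\ge2$ and $r>0$, define

$$\mathbb P_a(r)=\{P:\ \mathrm E[L^a]\le e^{(a-1)r}\},$$

$$\mathbb K_a(r)=\Big\{P:\ D(P\|P_0)\le r,\ \ \sum_i\mathrm E[L_i^a-e^a]^+\le(1+r)e^{(a-1)r}\Big\}.$$

The first set is the Rényi ball of order $a$ and radius $r$. For $a=2$ it is the $\chi^2$ ball of radius $e^r-1$. As in Section 2.1, maximizing the expectation of an additive loss over $\mathbb K_a(r)$ is a separable convex problem in the marginals.

**Theorem 4.** *Let $a\ge2$ and $r>0$. Then $\mathbb P_a(r)\subset\mathbb K_a(r)$. Conversely, every member of $\mathbb K_a(r)$ has the same marginals as some member of $\mathbb P_a(r')$, where $r'=2r+8\log(r+6)+15$.*

*Proof.* Every distribution in either set satisfies $D(P\|P_0)\le r$; for $\mathbb P_a(r)$ this is Jensen's inequality. Let $A_i=\{L_i>e\}$ and $s=\sum_i\mathrm E[L_i^a\mathbb 1_{A_i}]$, which is finite in both cases. Since $\ell\log\ell-\ell+1\ge1$ for $\ell\ge e$, inequality (3) gives $\sum_iP_0(A_i)\le r$.

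Suppose that $P\in\mathbb P_a(r)$. Put $q=a/(a-1)\in(1,2]$, $g_i=L_i^{a-1}\mathbb 1_{A_i}$ and $N=\sum_i\mathbb 1_{A_i}$. Hölder's inequality, independence and the concavity of $y^{q-1}$ give

$$\mathrm E\Big[\Big(\sum_ig_i\Big)^q\Big]\le\sum_i\mathrm E[N^{q-1}g_i^q]\le(1+r)^{q-1}s.$$

Therefore

$$s=\mathrm E\Big[L\sum_ig_i\Big]\le(\mathrm E[L^a])^{1/a}(1+r)^{1/a}s^{1/q}.$$

Thus $s\le(1+r)\mathrm E[L^a]$, and $P\in\mathbb K_a(r)$.

Now suppose that $P\in\mathbb K_a(r)$, so that $s\le(1+r)e^{(a-1)r}+e^ar$. Let $f$ be given by Theorem 2. Then

$$\mathrm E[f^a]\le\Gamma(r)^{a-1}\mathrm E[fU^{a-1}]\le\Gamma(r)^{a-1}(e^{a-1}+s)\le\Gamma(r)^{a-1}e^{(a-1)r}e^a(2+2r).$$

Taking logarithms and dividing by $a-1$ gives a Rényi divergence of at most $\log\Gamma(r)+r+2+\log(2+2r)\le r'$. ∎

## 5 A Special Case: Binary Decisions

Let $X\subset\{0,1\}^k$ and $H(x,\xi)=\sum_ix_i\xi_i$, with independent integrable costs of either sign. The nominal problem is to minimize a linear function over $X$. Separability lets us use any solver for that problem.

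Put $\eta=\log(1/\beta)$ and $M=1/\beta$, and define

$$C_i(\alpha)=\sup_{L_i\le M}\mathrm E[L_i\xi_i-\alpha L_i\log L_i],\qquad B=\sum_i\big(C_i(0)-\mathrm E[\xi_i]\big).$$

By the proof of Theorem 1, each $C_i(\alpha)$ with $\alpha>0$ is the value of a one-dimensional convex minimization.

**Proposition 3.** *Let $0<\delta\le B$ and $\beta''=\beta^2/\big(10^5e(\eta+7)^7\big)$. Solving at most $2+(\eta+1)\log(B/\delta)$ nominal problems, with costs of the form $C_i(\alpha)$, yields $\hat x\in X$ such that*

$$\mathrm{CVaR}_{1-\beta}(H(\hat x,\xi))\le\min_{x\in X}\mathrm{CVaR}_{1-\beta''}(H(x,\xi))+\delta.$$

*Proof.* Let $\alpha_j=(\delta/\eta)(1+1/\eta)^j$ for $j=0,1,\dots$, stopping as soon as $\alpha_j\ge B/\eta$. Since $\log(1+1/\eta)\ge1/(\eta+1)$, the number of grid points is as claimed. Choose $(\hat x,j)$ to minimize $\alpha_j\eta+\sum_ix_iC_i(\alpha_j)$. By (5) and Theorem 3, this minimum is at least $\mathrm{CVaR}_{1-\beta}(H(\hat x,\xi))$.

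Fix any $x\in X$, and let $\alpha$ attain (5) for $W(x;\eta+1,M)$. Comparison with $\alpha=0$, together with $C_i(\alpha)\ge\mathrm E[\xi_i]$, gives $\alpha(\eta+1)\le B$. The first grid point $\alpha_j\ge\alpha$ satisfies $\alpha_j\eta\le\alpha(\eta+1)+\delta$. The $C_i$ are nonincreasing, so the minimum is at most $W(x;\eta+1,M)+\delta$. By Theorem 2, this is at most $\mathrm{CVaR}_{1-\beta''}(H(x,\xi))+\delta$. ∎

## 6 Conclusions

For sums of independent integrable losses, capping the marginal likelihood ratios gives the kind of KL ambiguity set that Hu and Hong sought. The model accepts heavy tails and remains separable. Its conservatism relative to CVaR is at most a squaring of the risk level, up to logarithmic factors. This guarantee follows from a coupling theorem that holds on arbitrary product spaces.

We have not determined the smallest polynomial factor in that theorem. Dependent nominal distributions and nonadditive losses are not covered by our argument.

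## A Appendix

### A.1 Proof of Lemma 1

All expectations in this proof are under $R$. Write $D_i=\mathrm E_R[Y_i]\ge0$, $p=R(F)$ and $\varepsilon=\mathrm E_R[(Y-\kappa+5)\mathbb 1_F]$. Note that $p\le\varepsilon$.

We start with two estimates. Let $\chi(y)=e^{-y}-1+y$, so that $D_i=\mathrm E_R[\chi(Y_i)]$. For all real $y$ we have $\min\{|y|,y^2\}\le e\chi(y)$. Hence

$$\sum_i\mathrm E_R\min\{|Y_i|,Y_i^2\}\le e\kappa. \tag{9}$$

Next, $F$ occurs whenever $\kappa-3\le Y^{(i)}\le\kappa+b$ and $Y_i\ge-1$. These two events are independent, and Markov's inequality gives $R\{Y_i<-y\}\le e^{-y}$. Also $F$ occurs whenever $|Y-\kappa|\le2$. Therefore

$$R\{\kappa-3\le Y^{(i)}\le\kappa+b\}\le2p,\qquad R\{|Y-\kappa|\le2\}\le p. \tag{10}$$

Let $g(y)=\min\{1,[y-\kappa+2]^+\}$, which rises linearly from 0 to 1 on $[\kappa-2,\kappa-1]$. We bound $J=\mathrm E_R[(Y-\kappa)g(Y)]$ from both sides.

*Lower bound.* Since $\mathrm E_R[Y]=\kappa$ and $g(y)=1$ for $y\ge\kappa$,

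$$J=\tfrac12\mathrm E_R|Y-\kappa|-\mathrm E_R\big[[\kappa-Y]^+g(Y)\big].$$

By (10), the first term is at least $1-p$. The integrand in the second term is at most 1 and vanishes unless $|Y-\kappa|\le2$. Thus

$$J\ge1-2p. \tag{11}$$

*Upper bound.* We use the leave-one-out identity familiar from Stein's method (Chen et al. 2011). With $\Delta_i=g(Y)-g(Y^{(i)})$, independence gives

$$J=\sum_i\mathrm E_R[Y_i\Delta_i]-\sum_iD_i\,\mathrm E_R[\Delta_i].$$

We have $0\le Y_i\Delta_i\le\min\{|Y_i|,Y_i^2\}$. Moreover, $\Delta_i\ne0$ requires

$$\max\{Y,Y^{(i)}\}>\kappa-2\quad\text{and}\quad\min\{Y,Y^{(i)}\}<\kappa-1. \tag{12}$$

If $\Delta_i<0$, then by (12) either $Y_i<-b$ or $Y^{(i)}\in[\kappa-3,\kappa+b]$. Consequently,

$$-\sum_iD_i\,\mathrm E_R[\Delta_i]\le\kappa(2p+e^{-b}).$$

We split $\sum_i\mathrm E_R[Y_i\Delta_i]$ into three cases.

*Case 1: $-b\le Y_i\le1$.* By (12), $\Delta_i\ne0$ forces $Y^{(i)}\in[\kappa-3,\kappa+b]$. By independence, (9) and (10), these terms contribute at most $2e\kappa p$.

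*Case 2: $Y_i<-b$.* For $y\ge b\ge2$ we have $\chi(-y)\ge e^y/2$, and hence $y\le2be^{-b}\chi(-y)$. These terms contribute at most $2be^{-b}\kappa$.

*Case 3: $Y_i>1$.* By (12), $\Delta_i\ne0$ forces $Y>\kappa-2$ and $Y-Y^*\le Y^{(i)}<\kappa-1$, so $F$ occurs. These terms therefore contribute at most $\mathrm E_R[(Y+T)\mathbb 1_F]$, where $T=-\sum_iY_i\mathbb 1_{\{Y_i\le1\}}$. By independence and (9),

$$\mathrm E_R[e^T]\le\prod_i\big(1+R\{Y_i>1\}\big)\le e^{e\kappa}.$$

Jensen's inequality, conditionally on $F$, gives $\mathrm E_R[T\mathbb 1_F]\le p\,(e\kappa+\log(1/p))$, read as zero if $p=0$. Also $\mathrm E_R[Y\mathbb 1_F]=\varepsilon+(\kappa-5)p$.

Adding these bounds and using (11), we find

$$1\le\varepsilon+(3+3e)\kappa p+p\big(\log(1/p)-3\big)+(2b+1)e^{-b}\kappa.$$

The third term is at most $e^{-4}<0.02$. The fourth is at most $(2\log(5u^2)+1)/(5u)$, which is less than $0.38$ for $u\ge6$. Since $p\le\varepsilon$, we conclude that

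$$0.6\le(1+12\kappa)\,\varepsilon\le12u\,\varepsilon,$$

that is, $\varepsilon\ge1/(20u)$. ∎

## References

Ahmadi-Javid, A. 2012. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, **155** 1105-1123.

Chen, L. H. Y., L. Goldstein, Q.-M. Shao. 2011. *Normal Approximation by Stein's Method*. Springer.

Fuk, D. Kh., S. V. Nagaev. 1971. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, **16** 643-660.

Gopalan, P., N. Nisan, T. Roughgarden. 2015. Public projects, Boolean functions, and the borders of Border's theorem. *Proceedings of the 16th ACM Conference on Economics and Computation*.

Gutmann, S., J. H. B. Kemperman, J. A. Reeds, L. A. Shepp. 1991. Existence of probability measures with given marginals. *Annals of Probability*, **19** 1781-1797.

Hahn, M. G., M. J. Klass. 1997. Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. *Annals of Probability*, **25** 1451-1470.

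Hitczenko, P., S. Montgomery-Smith. 2001. Measuring the magnitude of sums of independent random variables. *Annals of Probability*, **29** 447-466.

Hu, Z., L. J. Hong. 2012. Kullback-Leibler divergence constrained distributionally robust optimization. *Optimization Online*.

Klass, M. J., K. Nowicki. 2010. Uniformly accurate quantile bounds for sums of arbitrary independent random variables. *Journal of Theoretical Probability*, **23** 1068-1091.

Kruse, T., J. C. Schneider, N. Schweizer. 2019. The joint impact of F-divergences and reference models on the contents of uncertainty sets. *Operations Research*, **67** 428-435.

Latała, R. 1997. Estimation of moments of sums of independent real random variables. *Annals of Probability*, **25** 1502-1513.

Li, Y. 2026. Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855.

Nemirovski, A., A. Shapiro. 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, **17** 969-996.

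Shapiro, A., D. Dentcheva, A. Ruszczyński. 2009. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, **36** 423-439.
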